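\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\alg}{\textsc{KraftTree}}
\newcommand{\oracle}{\textsc{Oracle}}
\newcommand{\shortcut}{\textsc{Shortcut}}
\newcommand{\highway}{\textsc{Highway}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\scJ}{\mathcal{J}}
\newcommand{\Lh}{\widehat{L}}
\newcommand{\price}{\mathrm{price}}

\title{See the Graph Through a Tree:\\ The Price of a Spanning Tree is $\Theta(\log\log\log n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scalable algorithms for online node classification replace the input graph by a random spanning tree and then predict on the tree. The second step has been studied closely. We determine what the first one costs. Our benchmark is the best concave mistake bound, in terms of the weighted cutsize, that any learner can achieve on the given graph. We show that every weighted graph with $n$ nodes has a random reweighted spanning tree, computable in polynomial time, on which this bound is attained up to a factor $\scO(\log\log\log n)$. We also show that this factor is necessary, even for unweighted series-parallel graphs. The best factor implied by earlier work is $\scO(\log n)$. Reducing to a line can cost $\Omega(\log n)$, and the random and minimum spanning trees in common use can cost a power of $n$.
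\end{abstract}

\section{Introduction}
In online node classification a learner is given a weighted graph and guesses the hidden labels of its nodes, one at a time, in an order chosen by an adversary. A labeling is considered regular when its weighted cutsize is small. A successful approach to this problem discards all edges except those of a random spanning tree. It has led to \textsc{TreeOpt}~\cite{CGV09}, which is optimal on unweighted trees, to \textsc{wta}~\cite{CGVZ13}, which follows~\cite{HLP08} in flattening the tree to a line, and to \textsc{Shazoo}~\cite{VCGZ11}, which works on weighted trees directly. Vitale, Cesa-Bianchi, Gentile and Zappella~\cite{VCGZ11} point out that going from a tree to a line wastes a logarithmic factor, and they design \textsc{Shazoo} to avoid that step. Their premise is that little is wasted in the previous step, from the graph to the tree.

This premise has not been quantified. The analysis of~\cite{CGVZ13} is tight up to logarithmic factors when regularity is measured by the expected cutsize of the random tree itself. In terms of the weighted cutsize of the graph, the same trees can be polynomially far from optimal (Section~\ref{s:comp}). Algorithms that work on the whole graph can benefit from connectivity that no spanning tree has~\cite{HP06,Her08,HPG15}, so one might expect every tree to lose a good deal.

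To our knowledge, the best available bound comes from approximating cuts. Building on R\"acke~\cite{Rac08}, Hajiaghayi~\cite{Haj26} obtains a random reweighted spanning tree that never underestimates a cut and overestimates each by $\scO(\log n)$ in expectation. By Jensen's inequality, such a tree worsens any concave mistake bound by at most a factor $\scO(\log n)$. For cut approximation the logarithm cannot be removed. Thin trees~\cite{Thin26} control how many tree edges are cut. They do not control how hard it is to locate those edges, which can again take $\log n$ mistakes each.

We prove that the price of a spanning tree is $\Theta(\log\log\log n)$. The upper bound holds on every weighted graph, and the comparison is with the best learner for that graph, efficient or not. The lower bound holds for every distribution over spanning trees and every way of reweighting them. So the premise of~\cite{VCGZ11} is very nearly true, but it is not true up to a constant factor.

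Our algorithm, \alg, does not try to preserve cuts. It chooses tree weights that satisfy Kraft's inequality along each path to a root, so that the weight of an edge pays for finding it. As in~\cite{Rac08}, duality turns the search for a distribution of trees into a network design problem with arbitrary edge lengths. This problem is related to the trade-off between the length and the hop diameter of a tree~\cite{DES08}. The difference is that we compare with what a learner can do on the graph. The main work is to turn the mere existence of a good learner into geometric information about every shortest-path metric on the graph.

\section{Preliminaries and basic notation}\label{s:prel}
Let $G=(V,E,W)$ be a connected undirected graph with $n$ nodes and weights $W_e>0$. An adversary fixes a labeling $\by\in\{-1,+1\}^V$ and then presents the nodes in an adaptively chosen order. The learner knows $G$ and predicts each label just before it is revealed. An edge is \textbf{cut} if its endpoints have different labels, and the \textbf{weighted cutsize} $\Phi_G(\by)$ is the total weight of the cut edges. Logarithms are in base $2$, all implied constants are absolute, and $\alpha_n=\log\log\log(n+16)$.

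The \textbf{minimax bound} $L_G(M)$ is the least number of mistakes that a deterministic learner can guarantee on all labelings with $\Phi_G(\by)\le M$. It is the Littlestone dimension of this class, and randomization saves at most a factor $2$~\cite{Lit88}. We have $1\le L_G\le n$. The \textbf{envelope} $\Lh_G$ is the least concave function above $L_G$ on $[0,\infty)$. Thus $\Lh_G$ lies below every concave mistake bound that a deterministic learner achieves on $G$. An adversary whose cutsize is at most $M$ in expectation can force $\Lh_G(M)/2$ expected mistakes on any learner. Concavity gives
\begin{equation}\label{e:affine}
L_G(M')\le \Lh_G(M)\,(1+M'/M)\qquad\text{for all } M'\ge0 .
\end{equation}

A \textbf{reweighted spanning tree} $T$ is a spanning tree of $G$ with arbitrary weights $z_e\ge0$. We put $z_e=0$ for edges outside $T$. Once $G$ has been replaced by $T$, the best guarantee in terms of weighted cutsize is $L_T(\Phi_T(\by))$. We therefore define
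\[
\price(G,M)=\inf_{\mu}\ \max_{\by\,:\,\Phi_G(\by)\le M}\ \frac{\E_{T\sim\mu}\,L_T\bigl(\Phi_T(\by)\bigr)}{\Lh_G(M)}~,
\]
where $\mu$ ranges over the distributions of reweighted spanning trees.\footnote{With $L_G(M)$ in the denominator the ratio would be dominated by the jumps of $L_G$. The $10\times(n/10)$ grid has $L_G(4)=\scO(1)$ and $L_G(10)=\Omega(\log n)$. Each of its spanning trees has a path with $\Omega(n)$ edges. Flipping one random node cuts, with constant probability, an edge of at least median weight on this path, and then $L_T(\Phi_T(\by))=\Omega(\log n)$.}

We use a variant of the Halving algorithm. Given a prior distribution on labelings, \textbf{conservative Halving} predicts the more probable label given the labels of the nodes on which it has erred.

\begin{lemma}\label{l:halving}
Suppose that, for every $S\subseteq V$, a labeling drawn from the prior agrees with $\by$ on $S$ with probability at least $2^{-c}(3/4)^{|S|}$. Then conservative Halving makes at most $2c$ mistakes on $\by$.
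\end{lemma}
\begin{proof}
If $S$ is the set of mistakes, this probability is at most $2^{-|S|}$. Hence $(3/2)^{|S|}\le2^c$.
\end{proof}

\section{A lower bound for spanning trees}\label{s:lower}
We first show that no choice of spanning trees is lossless. The proofs of both theorems are completed in the appendix.

\begin{theorem}\label{t:lb}
For every sufficiently large $n$ there are an unweighted series-parallel graph $G$ with at most $n$ nodes and a budget $M$ such that $\price(G,M)=\Omega(\log\log\log n)$.
\end{theorem}

The graph is assembled from diamond graphs of depth $J$, which are familiar from online Steiner trees~\cite{IW91}. For each $j\le J$, such a diamond has nodes that are joined to its poles by $2^j$ edge-disjoint paths, and the same edges serve all $j$ at once. A tree can imitate these connections only with edges of weight about $2^j$, and it pays separately for each $j$. The same effect limits tree heuristics for survivable network design~\cite{GB93}.

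In a single diamond the tree is under no obligation to imitate them. We create the obligation by hanging diamonds from one another, so that a typical route meets $2^{\Theta(2^j)}$ nodes of the $j$-th kind. If the tree used light edges at these nodes, the adversary would get a long binary search for a small cutsize. The number of nodes is triply exponential in $J$, and the loss is $\Omega(J)$.

\section{The KraftTree algorithm}\label{s:alg}
Given weights $z$, the \textbf{Kraft length} of a walk is the sum of $2^{-z_e}$ over its steps. A \textbf{Kraft forest} is a rooted, weighted spanning forest of $G$ in which the path from each node to its root has Kraft length at most $1/4$. We write $z_0$ for its number of roots. Adding edges of weight zero turns it into a reweighted spanning tree $T$.

Prediction on a Kraft forest is simple. Its \textbf{prior} labels the roots uniformly at random and flips the label across each forest edge $e$ independently with probability $2^{-z_e}$. This prior agrees with $\by$ on the paths from a set $S$ to the roots with probability at least $2^{-z_0-\Phi_T(\by)}(3/4)^{|S|}$. By Lemma~\ref{l:halving}, both the number of mistakes of conservative Halving and $L_T(\Phi_T(\by))$ are at most
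\begin{equation}\label{e:tree}
2\bigl(z_0+\Phi_T(\by)\bigr)~.
\end{equation}
We thus need a random Kraft forest with few roots in which $\E z_e$ is small relative to $W_e$.

The forests come from a procedure \oracle. It receives a \textbf{length} $x_e>0$ for every edge and a charge $x_0>0$ for roots, and it looks for a Kraft forest of small \textbf{cost} $x_0z_0+\sum_ex_ez_e$. Let $G^+$ be $G$ with a new node $o$, joined to every node by an edge of length $x_0$. Let $K$ be the least power of two that is at least $2\log(n+1)+2$, and let $J=\lceil\log\log K\rceil=\scO(\alpha_n)$.

\oracle\ uses two subroutines, specified in the appendix. Given a forest $F$, $\shortcut(F,b)$ returns a forest $F'$ of small length such that nodes connected in $F$ are $2^{\scO(b)}$ steps apart when travel in $F'$ is free. $\highway(F)$ returns a weighted subgraph in which nodes connected in $F$ are joined by walks of very small Kraft length.

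\medskip\noindent\fbox{\parbox{0.96\textwidth}{
\textbf{Procedure} $\oracle(x)$
\begin{enumerate}\itemsep0pt
\item Let $F_0$ be a spanning tree of $G^+$ of minimum length.
\item For $j=0,\dots,J-1$, propose the weight $3004\cdot2^j$ for the edges of $F_j$, and let $F_{j+1}=\shortcut(F_j,2^j)$.
\item Propose the weights returned by $\highway(F_J)$. Give each edge the largest weight proposed for it, and discard the edges with no proposal.
\item Take a shortest-path tree from $o$ for the Kraft length. Delete $o$, and make its children roots.
\end{enumerate}}}
\medskip

The main algorithm calls \oracle\ repeatedly, lengthening the edges that have been used too much. This is the fractional packing method of~\cite{GK07}. The index $i$ ranges over $E\cup\{0\}$, and $C$ is the constant of Lemma~\ref{l:oracle} below.

\medskip\noindent\fbox{\parbox{0.96\textwidth}{
\textbf{Algorithm} $\alg(G,M)$. For $a=1,2,\dots,n$:
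\begin{enumerate}\itemsep0pt
\item Set $c_e=C\alpha_naW_e/M$, $c_0=C\alpha_na$, $\lambda_i=0$ and $t=0$.
\item While $t<\log(|E|+1)$:\\
let $x_i=2^{\lambda_i}/c_i$ and $z=\oracle(x)$;\\
if $\sum_ix_iz_i>\sum_ix_ic_i$, abandon this value of $a$;\\
otherwise store $z$ with mass $\eta=1/\max\{1,\max_iz_i/c_i\}$, add $\eta$ to $t$, and add $\eta z_i/c_i$ to each $\lambda_i$.
\item Draw one of the forests stored for this $a$, with probability proportional to its mass. Predict by conservative Halving with its prior, and stop.
\end{enumerate}}}

\section{Mistake bound analysis and implementation}\label{s:analysis}
Our main result matches Theorem~\ref{t:lb}.

\begin{theorem}\label{t:ub}
For every connected weighted graph $G$ and every $M>0$, \alg\ draws in polynomial time a reweighted spanning tree $T$ with the following property. For every labeling $\by$ and every order of presentation, both the expected number of mistakes and $\E\,L_T(\Phi_T(\by))$ are
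\[
\scO\Bigl(\alpha_n\,\Lh_G(M)\,\bigl(1+\Phi_G(\by)/M\bigr)\Bigr)~.
\]
In particular, $\price(G,M)=\scO(\log\log\log n)$.
\end{theorem}

The theorem rests on the following lemma, whose proof occupies most of the appendix.

\begin{lemma}\label{l:oracle}
\oracle\ runs in polynomial time and always returns a Kraft forest. There is an absolute constant $C$ such that, if $L_G(M')\le a+\beta M'$ for all $M'\ge0$, the cost of this forest is at most $C\alpha_n\bigl(ax_0+\beta\sum_eW_ex_e\bigr)$.
\end{lemma}

To derive the theorem, take $\beta=a/M$. By~\eqref{e:affine} and Lemma~\ref{l:oracle}, no value $a\ge\Lh_G(M)$ is abandoned, so the algorithm stops with $a\le2\Lh_G(M)$. Since $2^u\le1+u$ on $[0,1]$, a round multiplies $\sum_i2^{\lambda_i}$ by at most $1+\eta$. At the end, therefore, $\lambda_i\le\log(|E|+1)+t\log e\le3t$. This says that
\begin{equation}\label{e:loads}
\E z_0\le3C\alpha_na\qquad\text{and}\qquad \E z_e\le3C\alpha_na\,W_e/M\quad\text{for all } e\in E~.
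\end{equation}
Taking expectations in~\eqref{e:tree} gives the stated bound.

Each round increases $t$ or some $\lambda_i$ by $1$, so there are $\scO(|E|\log n)$ rounds for each $a$. We count arithmetic operations; rounding the lengths to powers of two would only change constants. After the tree is drawn the graph is no longer needed. The marginals of the prior are recomputed by the sum-product algorithm in time $\scO(n)$ after each mistake, and every other prediction takes constant time. We have made no attempt to optimize the constants or the preprocessing time.

\begin{remark}
The tree depends on $M$. If no budget is known, a committee can be used. For each $a\le n$, draw a tree for the largest power of two $M\in[\min_eW_e,2\sum_eW_e]$ at which $a$ is not abandoned, if there is one. Combine the predictors by Weighted Majority~\cite{LW94} with initial weights $2^{-a}$. Since~\eqref{e:loads} holds whenever $a$ is not abandoned, the expected number of mistakes on every nonconstant $\by$ is $\scO\bigl(\alpha_n\Lh_G(\Phi_G(\by))\bigr)$.
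\end{remark}

\begin{remark}
As observed in~\cite{VCGZ11}, signed edges cause no computational difficulty on a tree. Multiplying each label by the product of the signs on its root path turns frustrated tree edges into cut edges. Since~\eqref{e:loads} holds edge by edge, Theorem~\ref{t:ub} extends to signed graphs, with $\Phi_G(\by)$ the weight of the frustrated edges and $\Lh_G$ the envelope of the unsigned graph.
\end{remark}

\section{Comparison with standard reductions}\label{s:comp}
We now evaluate the same ratio for the reductions tested in~\cite{VCGZ11}. The bounds below hold however the resulting tree or line is reweighted. We use the fact, which underlies~\cite[Theorem~1]{VCGZ11}, that $L_T(\Phi_T(\by))$ is at least the number of cut edges of $T$.

\textbf{Lines} lose $\Omega(\log n)$. The unweighted star has $\Lh_G(1)=\scO(1)$. Take any weighted line through its nodes and flip one random leaf. With constant probability this cuts an edge of at least median weight. A binary search among the lighter half of the edges then gives $L_T(\Phi_T(\by))=\Omega(\log n)$.

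\textbf{Random spanning trees} lose $\Omega(\sqrt n/\log n)$. We use a ladder, the usual example of high connectivity with high effective resistance (see~\cite{AO15}). Join two lines, each with $2k^2$ edges of weight $2k$, by $k$ unit rungs placed $2k$ steps apart. Counting labelings gives $L_G(M')\le2+(M'/2k)\log n$, so $\Lh_G(k)=\scO(\log n)$. Every rung has effective resistance at least $1/3$, whether or not the weights are ignored. Giving the two lines opposite labels thus cuts at least $k/3$ tree edges in expectation.

\textbf{Minimum spanning trees} (for the resistances $1/W_e$) lose $\Omega(n)$. Join two unit cliques of size $k$ by a perfect matching of weight $2$. A majority vote in each clique shows that $\Lh_G(2k)=\scO(1)$. The tree contains the whole matching, which is cut when the cliques have opposite labels.

\appendix
\section*{Proof of Theorem~\ref{t:lb}}

\paragraph{The graph.}
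A \textbf{diamond} of rank $0$ is an edge between two poles. A diamond of rank $j$ has two poles, two \textbf{midpoints}, and four children. The children are diamonds of rank $j-1$, one between each pole and each midpoint. The midpoints are said to have rank $j$.

Let $J$ be a large multiple of $4$. A \textbf{cell} is a diamond of rank $J$, and it has at most $4^J$ nodes. Its poles are called base and tip, and the tip is given rank $J$. Put
\[
\scJ=\{j: J/2<j\le3J/4\},\qquad h_j=2^{10\cdot2^j},\qquad h=\sum_{j\in\scJ}h_j~.
\]
An \textbf{address} is a sequence of fewer than $h$ nodes of the rank-$J$ diamond, with ranks in $\scJ$, in which each rank $j$ occurs at most $h_j^2$ times. The graph $G$ has one cell for each address. The base of cell $(v_1,\dots,v_t)$ is identified with node $v_t$ of cell $(v_1,\dots,v_{t-1})$. All weights are $1$, and $M=2^J$.

There are at most $4^{J(h+1)}$ nodes, so for a given $n$ we can take $J=\log\log\log n-\scO(1)$. It suffices to prove that $\price(G,M)=\Omega(J)$.

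\paragraph{The graph is easy to predict.}
Let $p_j=2^{-25\cdot2^j}$, and define a prior as follows. The base of the first cell gets a uniform label. A tip copies its base, except with probability $p_J$. A midpoint of rank $j$ gets a uniform label if its two poles disagree. Otherwise it copies them, except with probability $p_j$.

Consider a node of rank $j$ and the nodes of its cell on which it depends, the base excluded. Besides the tip, they include at most one node of each rank from $j$ to $J$. Their flip probabilities thus sum to at most $3p_j$. Over all the nodes of $G$ on which a given node depends, including itself, the sum is at most $3p_1+3\sum_{j\in\scJ}h_j^2p_j<1/4$.

Fix $\by$ and let $\Phi=\Phi_G(\by)$. Call a diamond \textbf{active} if its poles disagree. Call a node \textbf{flipped} if it is a tip that disagrees with its base, or a midpoint that disagrees with both poles. An active diamond of positive rank has exactly two active children. An inactive one has two for each flipped midpoint. So the active diamonds form disjoint complete binary trees whose leaves are the cut edges. Hence $2^{\mathrm{rank}}$ sums to $\Phi$ over the flipped nodes, and at most $2\Phi$ midpoints have disagreeing poles.

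The prior therefore agrees with $\by$ on $S$, and on all the nodes on which $S$ depends, with probability at least $2^{-1-2\Phi-25\Phi}(3/4)^{|S|}$. By Lemma~\ref{l:halving}, $L_G(M')\le2+54M'$ for all $M'$. Thus $\Lh_G(M)\le56\cdot2^J$.

\paragraph{Its spanning trees are not.}
Draw $v_1,\dots,v_h$ independently, each by choosing a rank $j\in\scJ$ with probability $h_j/h$ and then a uniform node of that rank. Let $C_t$ be the cell $(v_1,\dots,v_{t-1})$, if this sequence is an address. By Markov's inequality, $C_1,\dots,C_h$ all exist except with probability $\sum_j1/h_j=o(1)$.

Choose $t\in\{1,\dots,h\}$ uniformly and define $\by$ as follows. The base of $C_t$ gets $-1$ and its tip gets $+1$. Inside $C_t$, midpoints of active diamonds get independent uniform labels, and the other midpoints copy their poles. Every node outside $C_t$ copies the node of $C_t$ closest to it. Then $\Phi_G(\by)=M$. If $C_t$ does not exist, let $\by$ be constant.

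Let $m=J2^J/64$. We show that every reweighted spanning tree $T$ has $L_T(\Phi_T(\by))>m$ with probability $1-o(1)$. Averaging over $T\sim\mu$ then gives a single labeling for which the ratio is $\Omega(J)$.

We may assume $L_T(0)\le m$. Scale the weights so that the smallest budget at which $L_T$ exceeds $m$ is $2m$. We need to show that $\Phi_T(\by)\ge2m$. For $j\in\scJ$, call an edge of $T$ \textbf{$j$-light} if its weight is at most $2^j$.

Every path of $T$ has fewer than $m2^{3\cdot2^j}$ $j$-light edges. Otherwise we could split it into $m/2^j$ subpaths with at least $2^{3\cdot2^j}$ such edges each, and hide one cut edge in each subpath by binary search. This would force $3m$ mistakes with cutsize at most $m$.

Cells meet at cut vertices, so $T$ induces a spanning tree on each cell. Call a cell \textbf{$j$-weak} if the tree path from its base to one of its rank-$j$ nodes has a $j$-light edge. Given that $C_t$ exists and is $j$-weak, $v_t$ is such a node with probability at least $h_j/(h4^J)$. The tree paths from the base of $C_t$ to $v_t$, for successive $t$, concatenate to a single path. Counting its $j$-light edges in expectation gives
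\[
\frac1h\sum_{t=1}^h\Pr[\,C_t\text{ exists and is $j$-weak}\,]\le m\,4^J\,2^{-7\cdot2^j}~.
\]
Since $j>J/2$, with probability $1-o(1)$ the chosen cell exists and is not $j$-weak for any $j\in\scJ$.

Fix such a cell and some $j\in\scJ$, and condition on the labels of rank above $j$. There are $2^{J-j}$ active diamonds of rank $j$, and their $2^{J-j+1}$ midpoints have independent uniform labels. Pair these midpoints by edge-disjoint paths of $T$; a pairing with the fewest edges in total has this property. The paths have no $j$-light edge, and the pairs disagree independently with probability $1/2$. By Hoeffding's inequality, at least $2^{J-j}/4$ edges of weight above $2^j$ are cut, except with probability $\exp(-2^{J/4}/8)$.

With probability $1-o(1)$ this holds for all $j\in\scJ$. Every weight $z$ satisfies $z\ge\sum_{j:\,2^j<z}2^{j-1}$, and therefore
\[
\Phi_T(\by)\ge\sum_{j\in\scJ}2^{j-1}\cdot\frac{2^{J-j}}4=\frac{J2^J}{32}=2m~.\tag*{$\Box$}
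\]

\section*{Proof of Theorem~\ref{t:ub}}
It remains to prove Lemma~\ref{l:oracle}. We first restate its hypothesis as a mistake bound on $G^+$ with no additive term. This defines a quantity $B$, and the goal becomes a cost of $\scO(\alpha_nB)$.

Lemma~\ref{l:shortcut} shows that each doubling of the weights costs $\scO(B)$. Weights as large as $\log n$ may be needed, so this lemma alone would lose a factor $\log\log n$. Lemmas~\ref{l:packing}--\ref{l:realize} show that all the weights above $\log\log n$ together cost $\scO(B)$. Only $\scO(\alpha_n)$ doublings are then left.

From now on $n$ is the number of nodes of $G^+$, so that $K\ge2\log n+2$. We write $\partial X$ for the set of edges of $G^+$ with exactly one end in $X$, $x(F)$ for the total length of $F$, and $d$ for the shortest-path distance in $G^+$ under $x$.

\subsection*{What a good learner implies}

\begin{lemma}\label{l:norm}
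Suppose that $L_G(M')\le a+\beta M'$ for all $M'\ge0$. There are nonnegative weights $w$ on $G^+$, with $w_e=16\beta W_e$ on $E$ and $\sum_vw_{ov}\le256a$, and a deterministic learner that makes at most $w(\partial X)$ mistakes whenever the set $X$ of positive nodes does not contain $o$.
\end{lemma}
\begin{proof}
We first build a master learner that tolerates wrong labels, by the branching technique of~\cite{CFHW96,AL99}. For $k=1,\dots,n$, let $A_k$ make at most $k$ mistakes on the labelings with $L_G(\Phi_G(\by))\le k$. The master takes a weighted majority vote in a pool that initially holds each $A_k$ with weight $2^{-k}$. It changes state only when it errs. It then replaces each member that erred by two copies of a quarter of its weight, and shows the example to only one of them. This multiplies the total weight by at most $3/4$.

Call a sequence $\bs$ of examples \emph{hard} if the master errs on all of them. Repeated nodes and contradictory labels are allowed. Let $\mathrm{err}(\bs,\by)$ be the number of examples that contradict $\by$, and let $k=L_G(\Phi_G(\by))$. Follow the descendant of $A_k$ that, at each split, is shown the example exactly when it agrees with $\by$. It is split at most $k+\mathrm{err}(\bs,\by)$ times, so its weight is at least $8^{-k-\mathrm{err}(\bs,\by)}$. Thus every hard sequence satisfies
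\[
|\bs|\le8\bigl(a+\beta\Phi_G(\by)+\mathrm{err}(\bs,\by)\bigr)\qquad\text{for all }\by~.
\]

Choose a hard $\bs$ and a labeling $\by$ that maximize $|\bs|-16\bigl(\beta\Phi_G(\by)+\mathrm{err}(\bs,\by)\bigr)$. The empty sequence with a constant labeling gives $0$, and a nonnegative value forces $|\bs|\le16a$. So the maximum exists and has $|\bs|\le16a$. Let $w_{ov}$ be $16$ times the number of occurrences of $v$ in $\bs$.

To learn $X\subseteq V$, start the master from its state after $\bs$, and let it predict the labeling $\by'$ obtained by flipping $\by$ on $X$. Its mistakes extend $\bs$ to a longer hard sequence. Replacing $\by$ by $\by'$ increases the subtracted term by at most $w(\partial X)$. By maximality there are at most $w(\partial X)$ mistakes.
\end{proof}

The weights $w$ are used only in the analysis. Put
\[
B=\sum_{e\in E(G^+)}w_ex_e\le256\Bigl(ax_0+\beta\sum_{e\in E}W_ex_e\Bigr)~.
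\]
Lemma~\ref{l:norm} has three consequences. In each of them, sets containing $o$ are handled by taking complements.
\begin{itemize}
\item[(P1)] Every nonempty proper node set $X$ has $w(\partial X)\ge1$. Indeed, the learner never errs on the empty set, so it errs on the first positive node it meets.
\item[(P2)] For an integer $b\ge1$, a chain of distinct nested sets with $w(\partial X)\le b$ has fewer than $2^{b+2}$ members. Otherwise $2^{b+1}$ of them agree on $o$, and a binary search forces $b+1$ mistakes.
\item[(P3)] There are deterministic learners $A_\theta$, $\theta\in\mathbb{R}$, with the following property. If $f(o)=0$ and $f$ is $2$-Lipschitz for $d$, then the number of mistakes of $A_\theta$ on the set $\{f>\theta\}$, integrated over $\theta$, is at most $2B$. The order of presentation may depend on $\theta$. This holds because $\int w(\partial\{f>\theta\})\,d\theta=\sum_{uv}w_{uv}|f(u)-f(v)|$.
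\end{itemize}

We use the primal-dual theorem for Steiner forests~\cite{AKR95,GW95}. \emph{Given pairs of nodes, one can find in polynomial time a forest connecting each pair, a laminar family of node sets each of which separates some pair, and numbers $\zeta_X>0$ for these sets, such that $\sum_{X:\,e\in\partial X}\zeta_X\le x_e$ for every edge $e$ and the forest has length at most $2\sum_X\zeta_X$.}

The edge constraints give $\sum_X\zeta_Xw(\partial X)\le B$. Applying the theorem to all pairs and using (P1), we get $x(F_0)\le2B$.

\subsection*{Small weights: the procedure \shortcut}

\begin{lemma}\label{l:shortcut}
Given a forest $F$ and an integer $b\ge1$, one can compute a forest $F'=\shortcut(F,b)$ with $x(F')\le x(F)/4+2B/b$, such that any two nodes connected in $F$ are joined by a walk in $F\cup F'$ with fewer than $2^{1500b}$ steps outside $F'$.
\end{lemma}
\begin{proof}
\emph{Construction.} Replace each nontrivial component of $F$ by a depth-first tour, viewed as a sequence of steps. The tours have total length $\ell=2x(F)$. Let $D=2^{b+10}$, $N=D^{64}$ and $t_k=D^{2u}N^k$ for $k\in\mathbb{Z}$, where $u\in\{0,\dots,31\}$. A step has \textbf{class} $k$ if its length is in $(t_{k-1},t_k]$. It is \textbf{high} if its length also exceeds $t_k/D^2$. Each step is high for exactly one $u$, so we can choose $u$ such that the high steps have total length at most $\ell/32$.

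A \textbf{block} of class $k$ is a maximal subwalk whose steps have class at most $k$, provided that one of them has class $k$. Deleting its class-$k$ steps leaves its \textbf{children}, which are blocks or single nodes. A whole tour is a \textbf{top} block. The \textbf{stations} of a block of class $k$ are its two ends and the head of every $N$-th class-$k$ step. A block is \textbf{massive} if it has a parent, say of class $k$, and its length is at least $D^2t_k$. The \textbf{depth} of a step is the number of blocks containing it that are neither top nor massive.

Run the Steiner forest algorithm on the following pairs:
\begin{itemize}\itemsep0pt
\item any two stations of the same block;
\item the first node of each massive block and the first node of its parent.
\end{itemize}
Add all steps of depth greater than $D^3N$, and let $F'$ be a spanning forest of the result.

\emph{Number of steps.} The two ends of a child are connected in $F'$. From an end of a child we can thus walk back to a station of the parent with at most $N$ steps outside $F'$. If the child is massive, no such step is needed. Hence an endpoint of a step of depth $p$ reaches the start of its tour with at most $N(1+p)$ steps outside $F'$.

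The steps of the largest class in a tour have depth $0$. So every node of the tour is connected in $F'$ to an endpoint of a step of depth at most $D^3N$. Any two of its nodes are therefore within $2N(1+D^3N)<D^{132}<2^{1500b}$ steps outside $F'$.

\emph{Length of the added steps.} The sum over all steps of length times depth is the total length of the blocks that are neither top nor massive. A block of class $k$ with $s$ steps of that class has at most $2s$ children, and each of these steps is longer than $t_k/N$. So the sum is at most $2D^2N\ell$, and the added steps have length at most $2\ell/D$.

\emph{Length of the Steiner forest.} A top block of class $k$ and length less than $t_k$ has a single station and no massive child. It generates no pair, and we disregard its station. We claim that the sum of $t_k$ over all the other stations, $k$ being the class of the block, is at most $11\ell$. Inner stations contribute at most $\ell$, and ends of top blocks at most $2\ell$. Any other block of class $k$ is adjacent to a step longer than $t_k$. A step $e$ is adjacent to at most two blocks of each class, and $\sum_{t_k<x_e}t_k\le2x_e$. So the ends of these blocks contribute at most $8\ell$, which proves the claim.

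In the laminar family, the sets with $w(\partial X)>b$ have $\sum\zeta_X\le B/b$. Call the other sets light. By (P2), each node lies in fewer than $D$ light sets. A light set $X$ contains exactly one node of some pair. This node is a station of a block $Q$, say of class $k$. There are three cases.
\begin{itemize}\itemsep0pt
\item $\partial X$ contains a high step. By the edge constraints, these sets have $\sum\zeta_X\le\ell/32$.
\item $\partial X$ contains a step of $Q$ that is not high. Then $\zeta_X\le t_k/D^2$. Summing over the stations, these sets have $\sum\zeta_X\le11\ell/D$.
\item $X$ contains all of $Q$. Then $Q$ is massive and $\partial X$ contains a step of its parent, so $\zeta_X\le x(Q)/D^2$. Each step lies inside fewer than $D$ light sets, so these sets have $\sum\zeta_X\le\ell/D$.
\end{itemize}
Altogether $x(F')\le2B/b+\ell\,(1/16+26/D)\le2B/b+x(F)/4$.
\end{proof}

\subsection*{A packing inequality}
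A set of nodes is \textbf{$r$-separated} if its pairwise distances are at least $r$. For a forest $F$, let $\nu_F(r)$ be the largest size of an $r$-separated set in which every node is connected in $F$ to some node at distance at least $r$ from it. This function is nonincreasing. The next lemma is the core of the proof. It shows that a single multiple of $B$ pays for all scales at once.

\begin{lemma}\label{l:packing}
Every forest $F$ satisfies $\int_0^\infty\nu_F(r)\,dr=\scO\bigl(B+x(F)\log K\bigr)$.
\end{lemma}

We prove this by building, from coarse scales to fine ones, a random Lipschitz function whose level sets are hard to learn. Each scale must add new uncertainty while leaving the Lipschitz constant almost unchanged.

Let $q=2^{10}K$. For $\rho>0$ put $\sigma=\rho/q$ and $\delta=\rho/q^{11}$. Consider a path that starts at a node $u$ and stops at its first node at distance at least $\rho$ from $u$. We call it \textbf{fine} if its edges longer than $\delta$ have total length less than $\rho/800$. The \textbf{ball} of $u$ is the set of nodes at distance less than $2\rho$ from $u$.

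\begin{lemma}\label{l:local}
Suppose that a fine path starts at $u$ and that $f$ is $\Lambda$-Lipschitz, with $1\le\Lambda\le2$. There are a set $Q$ of at most $q^{13}$ nodes in the ball of $u$ and a random function $f'$ such that:
\begin{itemize}\itemsep0pt
\item[(i)] $f'$ is $(\Lambda+14/q)$-Lipschitz, $|f'-f|\le6\sigma$, and $f'=f$ outside the ball;
\item[(ii)] given one deterministic learner for each set $\{f'>\theta\}$, nodes of $Q$ can be presented so that the expected number of mistakes, integrated over $\theta$, is $\Omega(\rho\log q)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $g=d(u,\cdot)$. Let $\gamma$ be the polygonal curve in the plane through the points $(g(v),f(v))$ of the path, stopped when its abscissa reaches $\rho$. For $p=0,\dots,q-1$, \emph{column} $p$ is the strip $[p\sigma,(p+1)\sigma]\times\mathbb{R}$. For a continuous function $h$ on the plane, let $\mu_p(h)$ be the Lebesgue measure of the set of values that $h$ takes on the part of $\gamma$ in column $p$.

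\emph{Step 1: making the function vary along the path.} We find a function $h$ that is $1$-Lipschitz for the maximum norm and satisfies
\begin{equation}\label{e:vary}
|h(s,t)-t|\le5\sigma\qquad\text{and}\qquad\sum_p\mu_p(h)\ge\rho/100~.
\end{equation}
Try $h(s,t)=t$, and write $\mu_p$ for the resulting measures. Suppose that this fails, so $\sum_p\mu_p<\rho/100$.

In each column, the heights attained by $\gamma$ form finitely many disjoint closed intervals. Extend each interval to a rectangle as wide as the column. These rectangles cover the connected set $\gamma$, so there is a sequence of distinct rectangles from the first column to the last in which consecutive ones intersect. Let $a_p$ be a point of $\gamma$ in the first rectangle of this sequence that belongs to column $p$. Let $t_p$ be its height, and put $t_q=t_{q-1}$. Then $|t_{p+1}-t_p|$ is at most the total height of the rectangles from that of $a_p$ to that of $a_{p+1}$. Each rectangle is counted at most twice, so
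\[
\sum_p|t_{p+1}-t_p|\le2\sum_p\mu_p<\rho/50~.
\]

We track these heights with a zigzag $\Psi$. Let $\Psi(0)=t_0$. On $[p\sigma,(p+1)\sigma]$, let $\Psi$ have slope $+1$ if $\Psi(p\sigma)\le t_p$ and slope $-1$ otherwise. Let $\Psi$ be constant outside $[0,\rho]$. The errors $e_p=|\Psi(p\sigma)-t_p|$ satisfy $e_{p+1}\le|e_p-\sigma|+|t_{p+1}-t_p|$. Hence $\max\{e_p,\sigma\}$ grows by at most $|t_{p+1}-t_p|$ in each step, and by at most $|t_{p+1}-t_p|-\sigma$ if $e_p\ge2\sigma$. It starts at $\sigma$ and never drops below $\sigma$. So at most $q/50$ columns have $e_p\ge2\sigma$. Moreover, at most $3q/100$ columns have $\mu_{p-1}+\mu_p+\mu_{p+1}>\sigma$, where missing columns count as $0$.

Take any of the remaining columns $p$; there are at least $q/2$ of them. Follow $\gamma$ from $a_p$, in a suitable direction, until the abscissa has moved by $\sigma$. This arc stays in columns $p-1,p,p+1$, so its heights are within $\sigma$ of $t_p$. Its points therefore satisfy $|\Psi(s)-t|\le2\sigma+e_p+\sigma\le5\sigma$. Define
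\[
h(s,t)=\mathrm{median}\{t-5\sigma,\ \Psi(s),\ t+5\sigma\}~.
\]
On the arc, $h$ equals $\Psi(s)$, so one of the three columns has measure at least $\sigma/2$ under $h$. The measures thus sum to at least $(q/2)(\sigma/2)/3=\rho/12$, which gives~\eqref{e:vary}.

The function $f_1=h(g,f)$ is $\Lambda$-Lipschitz, and $|f_1-f|\le5\sigma$.

\emph{Step 2: choosing the nodes.} Let $I_p$ be the set of values that $h$ takes in column $p$ on the segments of $\gamma$ that come from edges of length at most $\delta$. The segment of an edge $e$ has length at most $2x_e$ in the maximum norm, and each point lies in at most two columns. Since the path is fine, $\sum_p|I_p|\ge\rho/100-4\rho/800=\rho/200$. Keep only the columns in one residue class modulo $3$, chosen so that $\sum_p|I_p|\ge\rho/600$.

Among the nodes with $g\in[p\sigma-\delta,(p+1)\sigma+\delta]$, let $Q_p$ be a maximal set whose $f_1$-values are at least $\delta$ apart. These values lie in an interval of length $5\rho$, so $|Q_p|<q^{12}$. Every point of $I_p$ is within $3\delta$ of one of them. Let $Q$ be the union of the sets $Q_p$.

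\emph{Step 3: random offsets.} Let $\chi_p$ be the trapezoid that equals $1$ on $[p\sigma-\delta,(p+1)\sigma+\delta]$ and vanishes outside $((p-1)\sigma,(p+2)\sigma)$. At each point at most one $\chi_p$ is nonzero, and the slopes are at most $2/\sigma$. Let $\chi$ equal $1$ on $[0,3\rho/2]$, decrease linearly to $0$ at $2\rho$, and vanish afterwards. Draw offsets $\omega_p$ independently and uniformly from $[0,\rho/q^2]$, and put
\[
f_2=f_1+\sum_p\omega_p\chi_p(g)~,\qquad f'=f+\chi(g)\,(f_2-f)~.
\]
Then $f_2$ is $(\Lambda+2/q)$-Lipschitz and within $6\sigma$ of $f$. The interpolation adds at most $6\sigma\cdot2/\rho=12/q$ to the Lipschitz constant. This proves (i).

On $Q_p$ we have $f'=f_1+\omega_p$. Fix $\theta$ and treat the columns in turn. In column $p$, use binary search to locate $\theta-\omega_p$ among the gaps, bounded or not, into which the values $f_1(Q_p)$ divide the line. This takes at most $k=12\log q$ queries.

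Given the earlier offsets, the outcome of the search is determined by the set of queries on which the learner errs. So at most $\sum_{i\le k/20}\binom ki\le2^{k/3}=q^4$ gaps lead to $k/20$ mistakes or fewer. Each gap meets $I_p$ in measure at most $6\delta$. The probability that $\theta-\omega_p$ lies both in $I_p$ and in such a gap is thus at most $6\delta q^4/(\rho/q^2)=6q^{-5}$. It is zero for $\theta$ outside an interval of length $6\rho$. On the other hand, $\int\Pr[\theta-\omega_p\in I_p]\,d\theta=|I_p|$. The integral in (ii) is therefore at least
\[
\frac k{20}\sum_p\bigl(|I_p|-36\rho q^{-5}\bigr)\ge\frac k{20}\Bigl(\frac\rho{600}-\frac{36\rho}{q^4}\Bigr)=\Omega(\rho\log q)~.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:packing}]
Let $\ell=x(F)>0$. Let $r_1>r_2>\cdots$ be any geometric progression in $[\ell/n,\ell]$ with $r_i/r_{i+1}=q^{14}$. It has at most $K$ terms. At scale $i$, put $\rho_i=r_i/5$ and fix $\nu_F(r_i)$ centers as in the definition of $\nu_F$. Their balls are at distance at least $\rho_i$ from one another. From each center, follow a path of $F$ until it reaches distance at least $\rho_i$.

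Every edge of such a path has an endpoint within $\rho_i$ of the center, so an edge lies on at most two paths of each scale. On a path that is not fine, the sum of $\min\{x_e,\rho_i\}$ over the edges longer than $\delta_i$ is at least $\rho_i/800$. For a fixed edge, $\sum_{i:\,\delta_i<x_e}\min\{x_e,\rho_i\}\le3x_e$. Hence the sum of $\rho_i$ over all the paths that are not fine is $\scO(\ell)$.

Start with $f=0$ and $\Lambda=1$, and declare $o$ \emph{frozen}. Go through the scales in order. At scale $i$, apply Lemma~\ref{l:local} simultaneously and independently at every center whose path is fine and whose ball has no frozen node. Then freeze the sets $Q$ of these centers. Let $n_i$ be the number of centers used.

For two nodes in different balls, the difference of their values changes by at most $12\sigma_i$, which is at most $12/q$ times their distance. Together with (i), this shows that each scale increases $\Lambda$ by at most $14/q$. So $\Lambda$ stays below $2$, and $f(o)$ stays $0$.

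For each $\theta$, present to $A_\theta$ the queries of Lemma~\ref{l:local} for all the centers used, in order. Frozen values never change, so all the answers agree with the final $f$. The state of $A_\theta$ before a search depends only on earlier offsets. By (ii) and (P3),
\[
\E\sum_i\rho_in_i=\scO(B/\log q)~.
\]
At scale $i$, frozen nodes block at most $1+q^{13}\sum_{i'<i}n_{i'}$ centers. Multiplied by $\rho_i$ and summed over $i$, this is at most $\ell+\sum_i\rho_in_i$. We conclude that
\[
\sum_ir_i\nu_F(r_i)=\scO(B/\log q+\ell)~.
\]
Integrating over $\ln r_1$ in an interval of length $14\ln q$ gives $\int_{\ell/n}^\ell\nu_F=\scO(B+\ell\log q)$. Finally, $\int_0^{\ell/n}\nu_F\le\ell$, and $\nu_F(r)=0$ for $r>\ell$.
\end{proof}

\subsection*{Large weights: the procedure \highway}
We use twice the following form of the greedy spanner~\cite{ADDJS93}.

\begin{lemma}\label{l:greedy}
Start from a forest on $m\le n$ vertices and scan a list of pairs. Add a pair as a new edge whenever its ends are disconnected or at least $K^2$ hops apart. In the end every listed pair is within $K^2$ hops, and at most $2m/K$ of the additions have closed a cycle.
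\end{lemma}
\begin{proof}
The final graph has girth greater than $K^2$. Suppose that a component with $m'$ vertices has more than $(1+1/K)m'$ edges. This inequality survives the deletion of a vertex of degree at most $1$, or of $K$ consecutive vertices of degree $2$. Perform such deletions as long as possible, and then suppress the vertices of degree $2$. The result is nonempty and has minimum degree at least $3$, so it has a cycle with at most $2\log m+2\le K$ edges. Each of them stands for at most $K$ original edges, contradicting the girth. A component with a cycle has $m'>K$, so at most $m'/K+1\le2m'/K$ of its additions closed cycles.
\end{proof}

The first stage of \highway\ decides which pairs of nodes to join.

\begin{lemma}\label{l:pairs}
Given a forest $F$, one can compute a set of node pairs with total distance $\scO\bigl(x(F)+B/\log K\bigr)$, such that any two nodes connected in $F$ are joined by a sequence of $\scO(K^3)$ of these pairs.
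\end{lemma}
\begin{proof}
Let $\ell=x(F)>0$, and let $\Delta(v)$ be the diameter, in the metric $d$, of the component of $v$. Put $r_i=r_0K^i$ and $V_i=\{v:\Delta(v)\ge2r_i\}$ for $i\ge0$. Going down from the top level, choose a maximal $r_i$-separated set $U_i\subseteq V_i$ that contains $U_{i+1}$. For $v\in V_i$, let $\pi_i(v)$ be a closest node of $U_i$. Note that $|U_i|\le\nu_F(r_i)$.

We try the values $r_0=2^{-j}\ell/n$ for $0\le j<\log K$ and keep the best outcome. At most $K$ levels are nonempty. The sum of $r\nu_F(r)$ over a progression of ratio $2$ is at most $2\int\nu_F$. So, by Lemma~\ref{l:packing}, one of these values has
\[
\sum_ir_i|U_i|=\scO(\ell+B/\log K)~.
\]

For each $i$, apply Lemma~\ref{l:greedy} to the edgeless forest on $U_i$. List the pairs $\{\pi_i(u),\pi_i(v)\}$ for all $u,v\in V_i$ with $d(u,v)\le\min\{2r_{i+1},\Delta(u),\Delta(v)\}$, in increasing order of the \emph{key} $d(u,v)$. Output the pairs that are added. Also pair each $v\in V_0$ with $\pi_0(v)$, and each $v\notin V_0$ with a fixed node of its component. These last pairs have total distance at most $2nr_0\le2\ell$.

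The distance of a level-$i$ pair exceeds its key by at most $2r_i$. So the pairs that close cycles contribute at most $(2|U_i|/K)\cdot3r_{i+1}=6r_i|U_i|$. At most $|U_i|$ other pairs are added.

To bound their keys, let $\kappa(t)$ be the number of edges of $F$ longer than $t$ plus the number of components of diameter greater than $t$. Fix $t\le2r_{i+1}$. Deleting the edges longer than $t$ splits the components in $V_i$ of diameter greater than $t$ into at most $\kappa(t)$ pieces. Once the keys up to $t$ have been scanned, the image of each piece under $\pi_i$ lies in one component of the current graph. All later pairs have their ends in these images. So at most $\kappa(t)$ of them are added without closing a cycle.

Level $i$ therefore contributes at most $9r_i|U_i|+\int_{r_i}^{2r_{i+1}}\kappa(t)\,dt$. Each $t$ lies in at most two of these intervals, and $\int_0^\infty\kappa\le2\ell$. This gives the bound on the total distance.

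Finally, let $u,v$ lie in a component with $2r_i\le\Delta<2r_{i+1}$. The pair $\{\pi_i(u),\pi_i(v)\}$ is listed at level $i$. For $j<i$, the node $u'=\pi_{j+1}(u)$ has $\pi_j(u')=u'$ and $d(u,u')<r_{j+1}\le\min\{\Delta(u),\Delta(u')\}$. So $\{\pi_j(u),\pi_{j+1}(u)\}$ is listed at level $j$, and likewise for $v$. Each of these $\scO(K)$ listed pairs is within $K^2$ hops.
\end{proof}

The second stage joins the chosen pairs using edges of $G^+$. Taking one shortest path for each pair could pay many times for nearly parallel paths. We avoid this by growing a greedy Steiner forest~\cite{IW91}, whose branches stay away from one another.

\begin{lemma}\label{l:realize}
Given node pairs with total distance $\tau$, one can compute a subgraph of $G^+$ with weights $z_e\ge\log K$ and $\sum_ex_ez_e=\scO(B+\tau\log K)$, in which each pair is joined by a walk of Kraft length $\scO(K^3)$.
\end{lemma}
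\begin{proof}
We proceed in rounds indexed by decreasing powers of two. Round $s$ handles the $m_s$ pairs at distance in $(s/2,s]$, and is skipped if there are none. Put $m_{\ge s}=\sum_{s'\ge s}m_{s'}$, so that $\sum_ss\,m_{\ge s}\le4\tau$. On a shortest path for each pair, mark $\scO(K)$ nodes, including both ends, so that consecutive marks are adjacent on the path or at distance at most $s/K$.

Across all rounds we grow a forest $H$ made of \textbf{segments}, treating the marks of each path in order. If the first mark is not in $H$, it becomes a one-node segment. Each later mark that is not in $H$ is joined by a shortest path to a closest node of $H$. This path is a segment, and its end in $H$ is its \textbf{foot}. A segment is no longer than the distance to the previous mark, so $x(H)\le\tau$. Give an edge $e$ of a segment $P$ the weight $\log K+\lceil\log(x(P)/x_e)\rceil$. Every segment then has Kraft length at most $1$.

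Each node of $H$ is \emph{owned} by the segment that introduced it. Making each segment adjacent to the owner of its foot defines a forest of segments. At the end of round $s$, it has at most $m_{\ge s}$ components and at most $\min\{n,\scO(Km_{\ge s})\}$ vertices. We then connect the consecutive marks of this round.
\begin{itemize}\itemsep0pt
\item For marks that are adjacent on their path, take the edge between them, with weight $\log K$. Over all rounds this costs at most $\tau\log K$.
\item For the other consecutive marks, list the pairs of their owners and apply Lemma~\ref{l:greedy} to the forest of segments. It adds $\scO(m_{\ge s})$ pairs. For each of them, take the subpath between the two marks, with weight $K$ on every edge. This subpath has Kraft length at most $1$ and cost at most $s$. Over all rounds the cost is $\scO(\tau)$.
\end{itemize}
An edge taken several times keeps its largest weight. Consecutive marks are now joined through $\scO(K^2)$ segments and subpaths, so each pair has a walk of Kraft length $\scO(K^3)$.

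It remains to bound the cost of the segments. Fix $r>0$ and a segment $P$ with $x(P)\ge r$. Walk along $P$ from its foot, and select a node whenever it is at distance at least $r$ from the last selected node, or from the foot if none has been selected. At least one node is selected. The edges of $P$ of length at most $r$ have total length at most $3r$ times the number of selected nodes.

Since $P$ was a shortest path to $H$, its selected nodes are at distance at least $r$ from each other and from all earlier segments. Each is connected in $H$ to the foot. So at most $\nu_H(r)$ nodes are selected on all segments together, and
\[
\sum_P\ \sum_{e\in P\,:\,x_e\le r\le x(P)}x_e\le3r\,\nu_H(r)~.
\]
Divide by $r$, integrate, and apply Lemma~\ref{l:packing} to $H$:
\[
\sum_P\sum_{e\in P}x_e\ln\frac{x(P)}{x_e}\le3\int_0^\infty\nu_H(r)\,dr=\scO(B+\tau\log K)~.\qedhere
\]
\end{proof}

$\highway(F)$ applies Lemma~\ref{l:realize} to the pairs of Lemma~\ref{l:pairs}, and then multiplies all weights by an absolute constant $c$. Before the multiplication, nodes connected in $F$ are joined by walks of Kraft length $\scO(K^6)$. All weights are at least $\log K$, so the multiplication divides Kraft lengths by at least $K^{c-1}$. We choose $c$ so that these walks have Kraft length at most $K^{-3000}/8$. The cost is $\scO(B+x(F)\log K)$.

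\begin{proof}[Proof of Lemma~\ref{l:oracle}]
Every node $v$ is connected to $o$ in $F_0$. Apply Lemma~\ref{l:shortcut} to this walk, then to each of the resulting subwalks in $F_1$, and so on. After the application to $F_j$, the walk has at most $2^{1500(2^{j+1}-1)}$ single steps in $F_j$ and at most that many subwalks in $F_{j+1}$.

With the weights proposed by \oracle, the single steps have total Kraft length at most $\sum_{j\ge0}2^{-4\cdot2^j}<1/8$. Since $2^J\le2\log K$, there are at most $K^{3000}$ subwalks in $F_J$. Their replacements in $\highway(F_J)$ have total Kraft length at most $1/8$. So $v$ is within Kraft length $1/4$ of $o$, and the output is a Kraft forest. This argument does not use the hypothesis on $L_G$. All the constructions take polynomial time and depend only on $x$.

Now assume the hypothesis. From $x(F_0)\le2B$ and Lemma~\ref{l:shortcut}, induction gives $x(F_j)\le8B/2^j$. So the weights proposed for each $F_j$ with $j<J$ cost $\scO(B)$. Since $2^J\ge\log K$, $\highway(F_J)$ costs $\scO(B+x(F_J)\log K)=\scO(B)$. Each root was joined to $o$ by an edge of length $x_0$ and weight at least $1$, which covers its charge. The cost of the forest is therefore
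\[
\scO\bigl((J+1)B\bigr)=\scO\Bigl(\alpha_n\Bigl(ax_0+\beta\sum_eW_ex_e\Bigr)\Bigr)~.
\]
This proves Lemma~\ref{l:oracle}, and with it Theorem~\ref{t:ub}.
\end{proof}

\end{document}
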